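# SMOOTH STRICTLY CONVEX NORMS WITH THE SAME PARETO SETS IN UNCONSTRAINED MULTICRITERIA LOCATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the Pareto optimal solutions of unconstrained multicriteria location problems in $\mathbb R^n$, $n\ge3$, determine the distance measure. For every smooth strictly convex norm, we find all gauges which give the same Pareto set for every choice of demand points. Three demand points suffice to test this. Apart from proportional pairs, there is exactly one explicit family. It consists of direct sums of $\ell_p$ type in which the exponent is replaced by a function of one variable, and it contains real-analytic non-Euclidean norms. At a smooth strictly convex norm outside this family, stability has a converse: for uniformly equivalent gauges, the Pareto sets converge if and only if the gauges converge up to scale.

2020 *Mathematics Subject Classification.* 90B85, 90C29, 52A21, 46B20.
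*Key words and phrases.* multicriteria location problem, gauge, Pareto optimality, stability, rigidity, elliptic coordinates.

## 1 Introduction and preliminaries

Let $\gamma$ be a gauge on $\mathbb R^n$, that is, the Minkowski functional of a compact convex set with the origin in its interior. Given demand points $d=(d_1,\dots,d_\ell)\in\mathbb R^{n\ell}$, the unconstrained *multicriteria location problem* is

$$(\mathrm P_d)\qquad \min_{x\in\mathbb R^n}\ \big(\gamma(x-d_1),\dots,\gamma(x-d_\ell)\big).$$

Kon [7] studied the stability of such problems in a model where each customer has an individual gauge, which varies with the demand point. His results show that, for strictly convex gauges, the Pareto optimal solutions depend continuously on these data. We study the converse question: how much of the distance measure do the Pareto optimal solutions determine?

The product design example of [7] shows why this matters. A product is a vector of $n$ characteristics, $d_i$ is the ideal product of customer $i$, and $\gamma$ measures dissatisfaction. A company rarely knows $\gamma$. It would like to know which errors in $\gamma$ never affect the set of Pareto optimal products, and whether a model which reproduces these sets must have the right distance measure.

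Two answers are classical. In the plane, the Pareto set is the convex hull of the demand points for every strictly convex norm [11], so it carries no information about the norm. For $n\ge3$ it is the convex hull for every inner product norm, and hull properties of this kind characterize inner product norms; see [6], and [3], [9] for the corresponding results on medians. These theorems compare a norm with the Euclidean one. To our knowledge, the comparison with an arbitrary smooth strictly convex norm has not been carried out. We do this for all $n\ge3$. One might expect only weighted $\ell_p$-sums and other simple direct sums to appear, but there is a larger family with a functional parameter.

The proof leads to the equation "$\nabla\gamma'$ is parallel to a fixed linear image of $\nabla\gamma$". For smooth non-degenerate functions of three variables and a diagonal matrix, Zakharevich [12] studied this relation locally. It is a Bäcklund transformation of the dispersionless Hirota equation, which describes Veronese webs (see also [5]). The one-parameter family of differential forms in Lemma 6 comes from that theory. Our task is global: we find all solutions which are smooth strictly convex norms, in every dimension $n\ge3$, assuming only one derivative. We also use Jacobi's elliptic coordinates, the exponential representation of Herglotz functions [2], and the parametrization of a unit sphere which underlies Lozanovskii's factorization [8].

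First, we reduce the question to the above equation, construct the exceptional norms, and analyze the equation. Next, we prove the classification and derive from it a converse of stability and an identification theorem for the model of [7]. Finally, we summarize the results and their limits.

**Definition 1.** (See [7].) A point $x$ is a *Pareto optimal solution* of $(\mathrm P_d)$ if no point is at least as good in all criteria and better in one. It is a *weak Pareto optimal solution* if no point is better in all criteria. The sets of these points are denoted by $MS_\gamma(d)$ and $WMS_\gamma(d)$.

**Definition 2.** A gauge is *regular* if its unit ball is strictly convex and it is smooth, that is, differentiable away from the origin. Gauges $\gamma,\gamma'$ are *Pareto equivalent* if $MS_\gamma(d)=MS_{\gamma'}(d)$ for all $\ell$ and all $d$. A gauge is *rigid* if it is Pareto equivalent only to its positive multiples.

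We write $u\simeq v$ if $u$ is a positive multiple of $v$. The gradient of a regular gauge maps its unit sphere homeomorphically onto the boundary of the polar ball. The usual optimality condition for convex criteria reads

$$x\in WMS_\gamma(d)\iff 0\in\operatorname{co}\bigcup_{i}\partial\gamma(x-d_i).\tag{1}$$

For regular gauges, a weak Pareto optimal solution $x$ is strictly Pareto optimal: no other point is at least as good as $x$ in all criteria [7, Theorem 4]. In particular $MS_\gamma=WMS_\gamma$. This fact and (1) also hold when the customers have different gauges.

We now define the exceptional norms. Let $m\ge2$ and $a_1<\dots<a_m$. Let $\Delta=\{t\in\mathbb R^m:t\ge0,\ \sum t_j=1\}$, with vertices $b_1,\dots,b_m$ and relative interior $\Delta^\circ$. For $t\in\Delta$ and a measurable function $\theta:[a_1,a_m]\to[0,1]$, put

$$R_t(z)=\sum_{j=1}^m\frac{t_j}{z-a_j},\qquad E_j(t)=\{s\in[a_1,a_m]:(s-a_j)R_t(s)<0\},$$

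$$X^\theta_j(t)=\exp\Big(-\int_{E_j(t)}\frac{\theta(s)}{|s-a_j|}\,ds\Big),\qquad X^\theta=(X_1^\theta,\dots,X_m^\theta),$$

where $\exp(-\infty)=0$.

**Definition 3.** The pair $(a,\theta)$ is *admissible* if both functions $\varphi=\theta$ and $\varphi=1-\theta$ satisfy the following conditions.

(i) $\varphi$ has positive integral over every non-degenerate subinterval of $[a_1,a_m]$.

(ii) $\int_{a_k}^{a_{k+1}}\varphi(s)|s-a_j|^{-1}ds=\infty$ for $1\le k<m$ and $j\in\{k,k+1\}$.

For an admissible pair, we put

$$N_{a,\theta}(r)=\max_{t\in\Delta}\sum_{j=1}^mX_j^{1-\theta}(t)\,|r_j|,\qquad r\in\mathbb R^m .$$

Theorem 1 will show that $X^\theta$ parametrizes the non-negative part of the unit sphere of $N_{a,\theta}$ bijectively. Thus, when $a_1>0$, there is a unique positively homogeneous function $N^\sharp_{a,\theta}$ of $(|r_1|,\dots,|r_m|)$ such that

$$N^\sharp_{a,\theta}(X^\theta(t))=\exp\Big(-\int_{E_1(t)}\frac{\theta(s)}{s}\,ds\Big),\qquad t\in\Delta .$$

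**Definition 4.** A pair $(\gamma,\gamma')$ is *exceptional* if

$$\gamma(x)=N_{a,\theta}\big(g_1(P_1x),\dots,g_m(P_mx)\big),\qquad \gamma'(x)=c\,N^\sharp_{a,\theta}\big(g_1(P_1x),\dots,g_m(P_mx)\big).$$

Here $P_1,\dots,P_m$ are the projections of a decomposition $\mathbb R^n=V_1\oplus\dots\oplus V_m$ into $m\ge2$ non-zero subspaces, $g_j$ is a regular norm on $V_j$, $(a,\theta)$ is admissible with $a_1>0$, and $c>0$.

## 2 Auxiliary results

First, we show that an inclusion between the Pareto sets of three demand points forces a linear relation between gradients. We use the fundamental theorem of projective geometry [4, Section 5.4]: for $n\ge3$, a bijection of $\mathbb RP^{n-1}$ which sends collinear triples to collinear triples is induced by an invertible linear map.

**Lemma 1.** Let $n\ge3$, let $\gamma$ be a regular norm, and let $\gamma'$ be any gauge. Assume that $MS_\gamma(d)\subset WMS_{\gamma'}(d)$ for all $d\in\mathbb R^{3n}$. Then $\gamma'$ is a regular norm, and there is an invertible matrix $A$ such that

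$$\nabla\gamma'(x)\simeq A^{\mathsf T}\nabla\gamma(x),\qquad x\ne0.\tag{2}$$

*Proof.* By (1), for non-zero $x_1,x_2,x_3$,

$$0\in\operatorname{co}\{\nabla\gamma(x_i)\}\ \Longrightarrow\ 0\in\operatorname{co}\bigcup_i\partial\gamma'(x_i).$$

The triple $(x,-x,-x)$ gives $-\nabla\gamma'(-x)\simeq\nabla\gamma'(x)$ almost everywhere. By Euler's identity, the locally Lipschitz function $\log\gamma'(-x)-\log\gamma'(x)$ has zero gradient almost everywhere. It is constant and odd, so $\gamma'$ is a norm.

For $u\neq0$ put $\Phi(u)=\partial\gamma'(x)$, where $\nabla\gamma(x)\simeq u$. The mapping $\Phi$ is odd and upper semicontinuous. Its values are convex subsets of the dual unit sphere of $\gamma'$. Changing signs in the implication above, we obtain:

$(*)$ if $u_1,u_2,u_3$ are linearly dependent, then there are linearly dependent $g_i\in\Phi(u_i)$, $i=1,2,3$.

(i) We show that $\Phi$ is single-valued. Let $\Phi_0(u)$ be the set of limits of singletons $\Phi(u_k)$ with $u_k\to u$. Then $\Phi(u)=\operatorname{co}\Phi_0(u)$ by [10, Theorem 25.6]. Suppose that $\Phi_0(u)$ contains distinct vectors $f,f'$. They are linearly independent. The gradients of $\gamma'$ span $\mathbb R^n$, so there is $v$ with $\Phi(v)=\{g\}$ and $g\notin\operatorname{span}\{f,f'\}$. This $v$ is not a multiple of $u$.

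Let $s\in\mathbb R$ and $h\in\Phi_0(v+su)$. Choose $w_k\to v+su$ and $u_k\to u$ with singleton values tending to $h$ and $f$, respectively. Since $w_k-su_k\to v$, property $(*)$ gives $h\in\operatorname{span}\{f,g\}$ in the limit. Likewise $h\in\operatorname{span}\{f',g\}$, so $h=\pm g$. Hence $\Phi(v+su)$ is $\{g\}$ or $\{-g\}$, and by connectedness it is $\{g\}$ for all $s$. Letting $s\to\pm\infty$, we get $g,-g\in\Phi(u)$, which is impossible.

(ii) Thus $\Phi$ induces a continuous surjection $\phi$ of $\mathbb RP^{n-1}$ which preserves collinearity. Since $\Phi$ is odd and continuous, $\phi$ is not constant on any line.

Suppose that $\phi(u)=\phi(v)$ for distinct projective points $u,v$. Choose $w$ on the line $uv$ with $\phi(w)\ne\phi(u)$. Choose $z$ with $\phi(z)$ outside the line $\phi(u)\phi(w)$. Then $z\notin uv$. The lines $uz$ and $vz$ are mapped into the line $L=\phi(u)\phi(z)$, and $\phi(w)\notin L$.

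Let $q\in vz\setminus\{v,z\}$, and let $p$ be the intersection of $wq$ and $uz$. For $q'\in vz$ near $q$, the line $pq'$ meets $uv$ at a point $w'$ near $w$, so $\phi(w')\notin L$. The points $\phi(p),\phi(q')\in L$ are collinear with $\phi(w')$, hence $\phi(q')=\phi(p)$. So $\phi$ is locally constant on $vz\setminus\{v,z\}$. By continuity $\phi(v)=\phi(z)$, a contradiction.

Therefore $\phi$ is bijective, and it is induced by an invertible matrix $A^{\mathsf T}$. The proportionality factor between $\nabla\gamma'$ and $A^{\mathsf T}\nabla\gamma$ is continuous and non-zero, so (2) holds for $A$ or for $-A$. By (2), $\nabla\gamma'$ takes different values on different rays. Hence $\gamma'$ is regular. □

Next, we study the norms $N_{a,\theta}$. The *elliptic coordinates* $\mu_k=\mu_k(t)\in[a_k,a_{k+1}]$, $1\le k<m$, are defined by

$$R_t(z)=\frac{\prod_k(z-\mu_k)}{\prod_j(z-a_j)},\qquad\text{that is,}\qquad t_j=\frac{\prod_k(a_j-\mu_k)}{\prod_{i\ne j}(a_j-a_i)}.\tag{3}$$

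For $t\in\Delta^\circ$, the function $R_t$ has one simple zero in each interval $(a_k,a_{k+1})$. It follows that (3) is a homeomorphism between $\prod_k[a_k,a_{k+1}]$ and $\Delta$, and a diffeomorphism between their interiors. Let $\chi_t$ be the indicator function of $E_1(t)$. Integrals without limits are taken over $[a_1,a_m]$.

**Lemma 2.** For every measurable $\theta:[a_1,a_m]\to[0,1]$, the mapping $X^\theta$ is continuous on $\Delta$, and $X_j^\theta(t)X_j^{1-\theta}(t)=t_j$. If $t,\tau\in\Delta$ and $t_j,\tau_j>0$, then

$$\log\frac{X_j^\theta(t)}{X_j^\theta(\tau)}=\sum_k\int_{\mu_k(\tau)}^{\mu_k(t)}\frac{\theta(s)}{s-a_j}\,ds=\int\frac{\theta\,(\chi_\tau-\chi_t)}{s-a_j}\,ds.\tag{4}$$

If $(a,\theta)$ is admissible, then each of $X_j^\theta(t)$ and $X_j^{1-\theta}(t)$ vanishes exactly when $t_j=0$.

*Proof.* By (3), up to a finite set,

$$E_j(t)=\bigcup_{k<j}(a_k,\mu_k)\ \cup\ \bigcup_{k\ge j}(\mu_k,a_{k+1}).$$

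This gives continuity and (4). For $\theta\equiv1$, integration and (3) give $X^1_j(t)=t_j$, which proves the product formula. If $t_j=0$, then $\mu_{j-1}=a_j$ or $\mu_j=a_j$, and Definition 3(ii) applies. □

The following lemma extends Hölder's inequality, which is the case of constant $\theta$.

**Lemma 3.** For all $t,\tau\in\Delta$, we have $\langle X^\theta(t),X^{1-\theta}(\tau)\rangle\le1$.

*Proof.* By continuity we may assume that $t,\tau\in\Delta^\circ$. Put $\xi=\theta\chi_t+(1-\theta)\chi_\tau$ and

$$G(z)=\frac1{z-a_1}\exp\int\frac{\xi(s)}{z-s}\,ds,\qquad\operatorname{Im}z>0 .$$

Since $0\le\xi\le1$, the argument of $G(z)$ lies between $-\arg(z-a_m)$ and $-\arg(z-a_1)$. Thus $\operatorname{Im}G<0$. Also $zG(z)\to1$ as $z\to\infty$. By Nevanlinna's theorem [1, Chapter 3], a holomorphic function with these two properties has the form $G(z)=\int_{\mathbb R}(z-s)^{-1}d\pi(s)$ with a probability measure $\pi$.

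If $\xi$ is replaced by $\chi_\tau$, the formula for $G$ gives $R_\tau$, by (3). Hence

$$G(z)=R_\tau(z)\exp\int\frac{\theta\,(\chi_\tau-\chi_t)}{s-z}\,ds .$$

The function $\chi_\tau-\chi_t$ vanishes near each $a_j$. So, by (4),

$$\pi(\{a_j\})=\lim_{\varepsilon\downarrow0}i\varepsilon\,G(a_j+i\varepsilon)=\tau_j\frac{X_j^\theta(t)}{X_j^\theta(\tau)}=X_j^\theta(t)X_j^{1-\theta}(\tau).$$

The sum of these masses is at most $1$. □

**Theorem 1.** Let $(a,\theta)$ be admissible, and put $N=N_{a,\theta}$.

(i) $N$ is a regular norm. The mapping $X^\theta$ is a bijection from $\Delta$ onto $\{r\ge0:N(r)=1\}$, and $\nabla N(X^\theta(t))=X^{1-\theta}(t)$.

(ii) For fixed $a$, the restriction of $N$ to $\operatorname{span}\{b_k,b_{k+1}\}$ determines $\theta$ almost everywhere on $(a_k,a_{k+1})$.

(iii) If $a_1>0$, then $N^\sharp=N^\sharp_{a,\theta}$ is a regular norm, and $\nabla N^\sharp(r)\simeq(\partial_jN(r)/a_j)_{j}$ for $r\ne0$.

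*Proof.* (i) Write $X=X^\theta$ and $U=X^{1-\theta}$. The function $N$ is a norm which depends only on the absolute values of the coordinates, and so is its dual $N^*$. By Lemmas 2 and 3, $N(X(t))=N^*(U(t))=\langle X(t),U(t)\rangle=1$.

Let $r,v\ge0$ satisfy $N(r)=N^*(v)=\langle r,v\rangle=1$, and put $t_j=r_jv_j$. We claim that $(r,v)=(X(t),U(t))$. The product of $v_jX_j(t)$ and $r_jU_j(t)$ is $t_j^2$. Hence

$$2\ge\sum_j\big(v_jX_j(t)+r_jU_j(t)\big)\ge2\sum_jt_j=2 .$$

So $v_jX_j(t)=r_jU_j(t)=t_j$. This proves the claim for the coordinates with $t_j>0$.

Now let $t_j=0$, and put $\tau=(1-\varepsilon)t+\varepsilon b_j$ with $0<\varepsilon<1$. Then

$$\langle X(t),U(\tau)\rangle+\langle X(\tau),U(t)\rangle\ge2\sum_i\sqrt{t_i\tau_i}=2\sqrt{1-\varepsilon}.$$

By Lemma 3, both terms on the left are at least $1-2\varepsilon$. Since $r\ge X(t)+r_jb_j$, we get

$$1\ge\langle r,U(\tau)\rangle\ge1-2\varepsilon+\varepsilon r_j/X_j(\tau).$$

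Thus $r_j\le2X_j(\tau)$, which tends to $0$ as $\varepsilon\to0$. In the same way $v_j=0$, and the claim follows.

Suppose that $X(t)=X(\tau)$. Then $t$ and $\tau$ have the same support. Multiplying (4) by $t_j-\tau_j$ and summing over this support, we obtain

$$\int\theta\,(\chi_\tau-\chi_t)(R_t-R_\tau)\,ds=0 .$$

By the definition of $\chi$, the product $(\chi_\tau-\chi_t)(R_t-R_\tau)$ is positive almost everywhere on the intervals between $\mu_k(t)$ and $\mu_k(\tau)$, and zero elsewhere. Definition 3(i) gives $t=\tau$. So $X$ is injective, and likewise $U$ is injective.

Finally, let $r,v$ be any vectors with $N(r)=N^*(v)=\langle r,v\rangle=1$. Their vectors of absolute values satisfy the same equations. So these are $X(t)$ and $U(t)$ for some $t$, and $r_j,v_j$ have the same sign for every $j$. Hence each of $r,v$ determines the other, which means that $N$ is regular.

(ii) Let $t$ run through the edge $[b_k,b_{k+1}]$. Then $X(t)$ is the only non-negative unit vector $r$ of the given plane with $r_j\partial_jN(r)=t_j$ for $j=k,k+1$. Moreover,

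$$-\log X_k(t)=\int_{\mu_k}^{a_{k+1}}\frac{\theta(s)}{s-a_k}\,ds,$$

and $\mu_k$ runs through $[a_k,a_{k+1}]$. Differentiation recovers $\theta$.

(iii) Put $a'_j=-1/a_j$ and $\theta'(-1/s)=\theta(s)$. This pair is admissible. We mark the objects belonging to it with a prime. For $t\in\Delta$, define $t'\in\Delta$ by $t'\simeq(t_j/a_j)_j$. For $s>0$, the number $R'_{t'}(-1/s)$ is a positive multiple of $R_t(s)$. So $s\mapsto-1/s$ maps $E_j(t)$ onto $E'_j(t')$, and

$$\log X'_j(t')=-\int_{E_j(t)}\frac{a_j\,\theta(s)}{s\,|s-a_j|}\,ds=\log X_j(t)+\int_{E_1(t)}\frac{\theta(s)}s\,ds-\int_{a_1}^{a_j}\frac{\theta(s)}s\,ds .$$

With $w_j=\exp(-\int_{a_1}^{a_j}\theta(s)s^{-1}ds)$, this says that $X'_j(t')=w_jX_j(t)/N^\sharp(X(t))$. Hence $N^\sharp(r)=N'(w_1r_1,\dots,w_mr_m)$, which is a regular norm. Its gradient at $X(t)$ is $(w_jU'_j(t'))_j$. By Lemma 2, this is a positive multiple of $(U_j(t)/a_j)_j$. The other orthants follow by symmetry. □

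**Lemma 4.** The members of an exceptional pair are regular norms, and they satisfy (2) with $A=\sum_ja_j^{-1}P_j$. They are not proportional.

*Proof.* Put $N=N_{a,\theta}$ and $r_j=g_j(P_jx)$. Since $N$ is non-decreasing on the non-negative orthant, $\gamma$ is a norm. For $x\neq0$ we have $\partial_jN(r)=0$ exactly when $r_j=0$. So $\gamma$ is differentiable at $x$, and

$$\nabla\gamma(x)=\sum_{r_j>0}\partial_jN(r)\,\nabla(g_j\circ P_j)(x).$$

The restriction of $\nabla\gamma(x)$ to $(V_j,g_j)$ has dual norm $\partial_jN(r)$. For a unit vector $x$, the gradient therefore determines $r$, and then each $P_jx$. So $\gamma$ is regular. The same argument applies to $\gamma'$, and Theorem 1(iii) gives (2). The norms are not proportional, because $A$ is not scalar and $\nabla\gamma$ takes all directions. □

**Example 1.** If $\theta\equiv1/p$ with $1<p<\infty$, then $X_j^\theta(t)=t_j^{1/p}$, and

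$$N_{a,\theta}(r)=\Big(\sum_j|r_j|^p\Big)^{1/p},\qquad N^\sharp_{a,\theta}(r)=\Big(\sum_j\frac{a_1}{a_j}|r_j|^p\Big)^{1/p}.$$

For $p=2$ and Euclidean $g_j$, this gives all non-proportional pairs of inner product norms. In general, $1/\theta$ plays the role of a variable exponent.

**Example 2.** Let $m=n$ and $\theta(s)=\frac12+\delta\prod_j(s-a_j)$, where $\delta\ne0$ is small. By (4), $X_j^\theta(t)=\sqrt{t_j}\exp(\delta q_j)$, where $q_j$ is a symmetric polynomial in the $\mu_k$ which does not depend on $\delta$. By (3), $q_j$ is a polynomial in $t$. The unit sphere of $N_{a,\theta}$ is therefore the image of the Euclidean sphere under

$$\xi\mapsto\big(\xi_j\exp(\delta\,q_j(\xi_1^2,\dots,\xi_n^2))\big)_j .$$

For small $\delta$ it is real-analytic and has positive curvature. It is not an ellipsoid. Indeed, the only ellipsoid which is symmetric in each coordinate and passes through all $b_j$ is the Euclidean sphere, and by Theorem 1(ii) this would force $\theta\equiv\frac12$.

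Next, we analyze equation (2). In Lemmas 5–8, we assume that $n\ge3$ and that $\gamma,\gamma'$ are regular norms satisfying (2) with a non-scalar matrix $A$. We write $u=\nabla\gamma(x)$.

**Lemma 5.** $A$ is diagonalizable over $\mathbb R$, and its eigenvalues are positive.

*Proof.* By (2), $\langle u,Ax\rangle>0$ for $x\neq0$, so the real eigenvalues are positive. Suppose that $A$ is not diagonalizable over $\mathbb R$. Then it has an invariant plane on which it has non-real eigenvalues or is a Jordan block. In both cases, the quadratic form $q(\xi)=\det(\xi,A\xi)$ on this plane is semidefinite and non-zero.

Let $x(s)$ run counterclockwise, with unit speed, through the unit circle of $\gamma$ in this plane. On the plane, $\langle u,\cdot\rangle$ is a negative multiple of $\det(\dot x,\cdot)$. By (2), the derivative of $\gamma'(x(s))$ is a negative multiple of $q(\dot x)$. So $\gamma'$ is monotone and non-constant along a closed curve, which is impossible. □

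Write $T=A^{-1}=\sum_{j=1}^ma_jP_j$, where $0<a_1<\dots<a_m$, $m\ge2$, and $P_j$ is the spectral projection onto the eigenspace $V_j$. For real $\lambda\notin\{a_1,\dots,a_m\}$, put

$$\alpha_j=\langle u,P_j\,dx\rangle,\qquad t_j(x)=\langle u,P_jx\rangle,\qquad\omega_\lambda=\frac{\sum_j(\lambda-a_j)^{-1}\alpha_j}{\sum_j(\lambda-a_j)^{-1}t_j(x)} .$$

The $1$-form $\omega_\lambda$ is continuous on the open subset of $\mathbb R^n\setminus\{0\}$ where its denominator is non-zero. By (2) and Euler's identity, $\omega_0=d\log\gamma'$ on all of $\mathbb R^n\setminus\{0\}$. The next lemma is a version for convex functions of a known property of smooth Veronese webs; compare [12, Corollary 3.7 and Remark 3.10].

**Lemma 6.** Every $\omega_\lambda$ is closed on its domain, in the sense of distributions.

*Proof.* The distributional Hessian of the convex function $\gamma$ has the form $H\nu$, where $\nu$ is a positive Radon measure and $H$ is a bounded field of symmetric matrices. Since $u$ is homogeneous of degree zero, $H(x)x=0$ for $\nu$-almost every $x\ne0$. Put

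$$M=(\lambda I-T)^{-1},\qquad\rho=\langle u,Mx\rangle,\qquad c=M^{\mathsf T}u/\rho,\qquad S=M-(Mx)c^{\mathsf T}.$$

Then $\omega_\lambda=\langle c,dx\rangle$. The chain rule gives the distributional Jacobian

$$Dc=\rho^{-1}S^{\mathsf T}H\,\nu-cc^{\mathsf T}.$$

The chain rule is justified by mollifying $u$: the mollifications converge locally uniformly, and their derivatives converge weakly as measures. Hence $\omega_\lambda$ is closed if and only if $HS$ is symmetric $\nu$-almost everywhere on its domain.

We have $Sx=0$, $u^{\mathsf T}S=0$ and $(\lambda I-T)S\xi=\xi-\langle c,\xi\rangle x$. So $S$ has kernel $\mathbb Rx$ and range $u^\perp$. Since $Hx=0$,

$$\langle HS\xi,\xi'\rangle=\langle HS\xi,(\lambda I-T)S\xi'\rangle .$$

Thus $HS$ is symmetric if and only if the bilinear form $\langle H\eta,T\eta'\rangle$ is symmetric on $u^\perp$. This condition does not involve $\lambda$. It holds $\nu$-almost everywhere because $\omega_0$ is closed. □

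Note that $\sum_jt_j(x)=\gamma(x)$ and that the functions $t_j/\gamma$ are bounded. So for large $|\lambda|$, the domain of $\omega_\lambda$ is the simply connected set $\mathbb R^n\setminus\{0\}$. Hence

$$\omega_\lambda=d\psi_\lambda\quad\text{with an even }C^1\text{ function }\psi_\lambda,\quad\text{for large }|\lambda|.\tag{5}$$

To see that $\psi_\lambda$ is even, note that $\omega_\lambda$ is invariant under $x\mapsto-x$. Thus $\psi_\lambda(-x)-\psi_\lambda(x)$ is both constant and odd.

**Lemma 7.** Let $i\ne j$, and let $e\in V_i$, $e'\in V_j$ satisfy $\gamma(e)=\gamma(e')=1$. Then $\langle\nabla\gamma(e),e'\rangle=0$, and $\gamma(r_1e+r_2e')$ depends only on $|r_1|$ and $|r_2|$.

*Proof.* Let $v_1,v_2$ be the partial derivatives of $\gamma(r_1e+r_2e')$, and put $\sigma=v_2r_2$. Let $C$ be the half of the unit circle which runs from $e$ through $e'$ to $-e$. On $C$ we have $v_1dr_1+v_2dr_2=0$ and $v_1r_1=1-\sigma$. Hence, on $C$,

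$$\omega_\lambda=\frac{\varepsilon\,v_2\,dr_2}{1+\varepsilon\sigma},\qquad\varepsilon=\frac{a_j-a_i}{\lambda-a_j}.$$

By (5), $\int_C\omega_\lambda=0$ for large $|\lambda|$. Expanding in $\varepsilon$, we get $\int_C\sigma^kv_2\,dr_2=0$ for all $k\ge0$. Therefore

$$\text{the image under }\sigma\text{ of the signed measure }v_2\,dr_2\text{ on }C\text{ is zero.}\tag{6}$$

Along $C$, the normal $(v_1,v_2)$ turns strictly monotonically through the angle $\pi$, starting with $v_1=1$. Suppose that $v_2<0$ at $e$. Then $\{\sigma<0\}$ is a non-empty initial arc of $C$. On this arc $v_2<0<v_1$, so $r_2$ is strictly increasing there. This contradicts (6). Replacing $e'$ by $-e'$ excludes $v_2>0$ as well. So $v_2=0$ at $\pm e$, and by symmetry $v_1=0$ at $e'$.

On each of the two arcs from $\pm e$ to $e'$, the quantity $\sigma/(1-\sigma)=|v_2/v_1|\,|r_2/r_1|$ now increases strictly from $0$ to $\infty$. So these arcs can be written as $(\pm r_1^\pm(\sigma),r_2^\pm(\sigma))$, $0\le\sigma\le1$, with $r_1^\pm,r_2^\pm\ge0$. In their interiors,

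$$v_2\,dr_2=\sigma\,d\log r_2=-(1-\sigma)\,d\log|r_1| .$$

The curve $C$ traverses the two arcs in opposite directions. So (6) gives $d\log r_k^+=d\log r_k^-$ on $(0,1)$ for $k=1,2$. Since $r_1^\pm(0)=r_2^\pm(1)=1$, the arcs are mirror images of each other. As $\gamma$ is even, the lemma follows. □

**Lemma 8.** Let $e_j\in V_j$ with $\gamma(e_j)=1$, $1\le j\le m$. Then there is $\theta$ such that $(a,\theta)$ is admissible and $\gamma(\sum_jr_je_j)=N_{a,\theta}(r)$ for all $r\ge0$.

*Proof.* (i) Put $K(r)=\gamma(\sum_jr_je_j)$. For $t\in\Delta^\circ$, let $r(t)$ be the unique maximizer of $\sum_jt_j\log r_j$ on $\{r>0:K(r)\le1\}$. Then $K(r(t))=1$ and $\partial_jK(r(t))=t_j/r_j(t)$. Put $y_j=\log r_j(t)$.

Let $t,\tau\in\Delta^\circ$ and $\eta=y(t)-y(\tau)$. The inequality $\langle\nabla K(r),r'\rangle\le K(r')$ gives $\sum\tau_je^{\eta_j}\le1$ and $\sum t_je^{-\eta_j}\le1$. Hence

$$\sum_j\min(t_j,\tau_j)\,\eta_j^2\le\sum_j\big[\tau_j(e^{\eta_j}-1-\eta_j)+t_j(e^{-\eta_j}-1+\eta_j)\big]\le\sum_j(t_j-\tau_j)\eta_j .$$

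So $y$ is locally Lipschitz. Moreover, as quadratic forms,

$$\sum_jt_j(dy_j)^2\le\sum_jdt_j\,dy_j\quad\text{almost everywhere.}\tag{7}$$

(ii) Pull back by the mapping $t\mapsto\sum_jr_j(t)e_j$. Then $t_j(x)$ becomes $t_j$, and $\alpha_j$ becomes $t_j\,dy_j$. Since $K(r(t))=1$, we have $\sum t_j\,dy_j=0$. It follows that the pullback of $\lambda\omega_\lambda$ tends to $\sum a_jt_j\,dy_j$, locally in $L^\infty$, as $\lambda\to\infty$. By (5), this limit is closed. Therefore, almost everywhere,

$$\sum_jdt_j\wedge dy_j=0,\qquad\sum_ja_j\,dt_j\wedge dy_j=0.\tag{8}$$

(iii) We solve (8) in elliptic coordinates, writing $D_k=\partial/\partial\mu_k$. Give $\mathbb R^m$ the inner product $(\xi,\xi')_t=\sum t_j\xi_j\xi'_j$, and put $h_k=((\mu_k-a_j)^{-1})_j$. Since $R_t(\mu_k)=0$, partial fractions show that $\mathbf 1,h_1,\dots,h_{m-1}$ is an orthogonal basis, where $\mathbf 1=(1,\dots,1)$. Also,

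$$D_kt_j=t_j(h_k)_j,\qquad a_j(h_k)_j=\mu_k(h_k)_j-1 .$$

As $D_ly$ is orthogonal to $\mathbf 1$, the two equations (8) say that both matrices

$$\big((h_k,D_ly)_t\big)_{k,l}\qquad\text{and}\qquad\big(\mu_k(h_k,D_ly)_t\big)_{k,l}$$

are symmetric. The $\mu_k$ are distinct, so these matrices are diagonal. Thus $D_ky=\theta_kh_k$ for measurable functions $\theta_k$. By (7), $\theta_k^2\le\theta_k$, that is, $0\le\theta_k\le1$.

For $k\ne l$, equality of the mixed derivatives of $y$ gives $(D_l\theta_k)h_k=(D_k\theta_l)h_l$ in the sense of distributions. Taking the inner product with $h_k$, we get $D_l\theta_k=0$. The coordinates $\mu$ range over a box, so $\theta_k$ depends only on $\mu_k$. Define $\theta=\theta_k$ on $(a_k,a_{k+1})$. By Lemma 2, there are constants $c_j>0$ with

$$r_j(t)=c_jX_j^\theta(t),\qquad\partial_jK(r(t))=X_j^{1-\theta}(t)/c_j .$$

We extend $r(t)$ to $\Delta$ by the first formula. The second formula and $K(r(t))=1$ persist by continuity.

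(iv) By Lemma 7, $\nabla K(b_i)=b_i$. Let $r=r(b_i)$ and $v=\nabla K(r)$. Then $0\le r_i\le K(r)=1$, $0\le v_i\le K(b_i)=1$ and $r_iv_i=1$. So $r_i=1$, and strict convexity gives $r=b_i$. Hence $v=b_i$ too.

Since $X_i^\theta(b_i)=1$, it follows that $c_i=1$, and that $X_j^\theta(b_i)=X_j^{1-\theta}(b_i)=0$ for $j\ne i$. The set $E_j(b_i)$ is the interval between $a_i$ and $a_j$. So Definition 3(ii) holds.

Suppose that $\theta$ or $1-\theta$ vanished almost everywhere on an interval. Then two different points of $\Delta^\circ$ would have the same $r(t)$ or the same $\nabla K(r(t))$. This is impossible, because $K$ is regular and $t_j=r_j\partial_jK(r)$. Hence $(a,\theta)$ is admissible. By Theorem 1(i), $K=N_{a,\theta}$ on the non-negative orthant. □

Finally, we record the direct stability statement in the form needed below. It is a variant of [7, Theorems 9 and 10]. For sets, $W_k\to W$ means that every point of $W$ is a limit of points $x_k\in W_k$, and that every cluster point of any sequence $x_k\in W_k$ lies in $W$.

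**Lemma 9.** For $1\le i\le\ell$, let gauges $\gamma_i^k$ converge pointwise to a gauge $\gamma_i$. Fix $d$, and let $W_k$ and $W$ be the weak Pareto sets of the criteria $\gamma_i^k(\cdot-d_i)$ and $\gamma_i(\cdot-d_i)$. Then every cluster point of a sequence $x_k\in W_k$ lies in $W$. If all $\gamma_i$ are regular, then $W_k\to W$.

*Proof.* The convergence is locally uniform [10, Theorem 10.8]. So a point which is better than a cluster point in all criteria is also better than some $x_k$ in all criteria. This proves the first statement.

Let the $\gamma_i$ be regular, and let $x\in W$. Then $x$ is strictly Pareto optimal, so it is the unique minimizer of $\max_i\{\gamma_i(\cdot-d_i)-\gamma_i(x-d_i)\}$. The minimizers of $\max_i\{\gamma^k_i(\cdot-d_i)-\gamma_i(x-d_i)\}$ belong to $W_k$. They converge to $x$, by convexity and locally uniform convergence. □

## 3 Main results

First, we classify the gauges which are Pareto equivalent to a regular norm.

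**Theorem 2.** Let $n\ge3$, let $\gamma$ be a regular norm on $\mathbb R^n$, and let $\gamma'$ be any gauge. Then the following statements are equivalent.

(i) $\gamma$ and $\gamma'$ are Pareto equivalent.

(ii) $MS_\gamma(d)\subset WMS_{\gamma'}(d)$ for every triple $d$ of demand points.

(iii) $\gamma'$ is a regular norm, and $\nabla\gamma'\simeq A^{\mathsf T}\nabla\gamma$ for an invertible matrix $A$.

(iv) $\gamma'$ is a positive multiple of $\gamma$, or $(\gamma,\gamma')$ is an exceptional pair.

*Proof.* Clearly (i) implies (ii). By Lemma 1, (ii) implies (iii).

Assume (iii). A demand point is Pareto optimal for both norms. At any other point, condition (1) is unchanged when an invertible linear map and positive factors are applied to the gradients. So (i) holds.

By Lemma 4, (iv) implies (iii). It remains to derive (iv) from (iii). By Euler's identity,

$$\nabla\log\gamma'(x)=\frac{A^{\mathsf T}\nabla\gamma(x)}{\langle\nabla\gamma(x),Ax\rangle}.\tag{9}$$

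So $\gamma$ and $A$ determine $\gamma'$ up to a positive factor. If $A$ is scalar, then $\gamma'$ is a multiple of $\gamma$. Assume that $A$ is not scalar, so that Lemmas 5–8 apply. We must show that the function $\theta$ of Lemma 8 does not depend on the vectors $e_j$.

Every $x$ is a non-negative combination of suitable unit vectors $e_j\in V_j$. Thus Lemma 8, Theorem 1(i) and Lemma 2 give $t_j(x)>0$ whenever $P_jx\ne0$. On the set $\{P_jx\ne0\}$, the forms $\omega_\lambda$ therefore converge locally uniformly to $\alpha_j/t_j$ as $\lambda\to a_j$. By Lemma 6, $\alpha_j/t_j$ is closed there.

This form contains only differentials of coordinates of $V_j$. Since it is closed, its coefficients do not depend on $P_ix$ for $i\neq j$. Evaluating them on $V_j$, we obtain

$$\alpha_j=t_j(x)\,d\log\gamma(P_jx).$$

If $\dim V_j\ge2$, the spheres of $\gamma$ in $V_j$ are connected. Hence $\gamma(x)$ does not change when $P_jx$ moves on such a sphere and the other components stay fixed.

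Combine this with Lemma 7, which covers the one-dimensional eigenspaces. It follows that the planar norm $\gamma(r_1e_k+r_2e_{k+1})$ is the same for all unit vectors $e_k\in V_k$, $e_{k+1}\in V_{k+1}$. By Theorem 1(ii), $\theta$ is independent of all choices, up to a null set. Consequently,

$$\gamma(x)=N_{a,\theta}\big(\gamma(P_1x),\dots,\gamma(P_mx)\big),\qquad x\in\mathbb R^n .$$

By Lemma 4, the norm $N^\sharp_{a,\theta}(\gamma(P_1x),\dots,\gamma(P_mx))$ satisfies (2) with the same matrix $A$. By (9), $\gamma'$ is a positive multiple of it. □

Neither the dimension three nor the number three of demand points can be lowered. All regular norms in the plane are Pareto equivalent [11]. In any dimension, the Pareto set of two demand points under a regular norm is the segment between them.

**Theorem 3.** Let $n\ge3$, and let $\gamma$ be a regular norm on $\mathbb R^n$. Then $\gamma$ fails to be rigid if and only if it has the form $N_{a,\theta}(g_1(P_1x),\dots,g_m(P_mx))$ of Definition 4. In that case it is Pareto equivalent to uncountably many pairwise non-proportional norms. If the only linear isometries of $\gamma$ are $\pm I$, then $\gamma$ is rigid.

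*Proof.* The first statement follows from Theorem 2 and Lemma 4. Replacing $a_j$ by $a_j+\kappa$ and $\theta$ by $\theta(\cdot-\kappa)$, where $\kappa\ge0$, does not change $N_{a,\theta}$. The corresponding matrices $\sum_j(a_j+\kappa)^{-1}P_j$ are pairwise non-proportional. By Lemma 4, so are the corresponding norms $\gamma'$. Finally, a norm of the stated form has the isometry $I-2P_1\ne\pm I$. □

Next, we prove the converse of stability.

**Theorem 4.** Let $n\ge3$, and let $\gamma$ be a rigid regular norm on $\mathbb R^n$. Let $\gamma_k$ be gauges such that $C^{-1}\gamma\le\gamma_k\le C\gamma$ for a constant $C$. Then the following statements are equivalent.

(i) There are $c_k>0$ such that $c_k\gamma_k\to\gamma$ locally uniformly.

(ii) $WMS_{\gamma_k}(d)\to MS_\gamma(d)$ for all $\ell$ and all $d\in\mathbb R^{n\ell}$.

(iii) $WMS_{\gamma_k}(d)\to MS_\gamma(d)$ for every triple $d$ of demand points.

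For every regular norm which is not rigid, (ii) does not imply (i).

*Proof.* By Lemma 9, (i) implies (ii). Clearly (ii) implies (iii).

Assume (iii). Fix $x_0\ne0$ and put $c_k=\gamma(x_0)/\gamma_k(x_0)$. The gauges $c_k\gamma_k$ lie between $C^{-2}\gamma$ and $C^2\gamma$, so they are uniformly Lipschitz. Hence every subsequence has a further subsequence which converges locally uniformly to a gauge $\gamma'$. By (iii) and the first part of Lemma 9, $MS_\gamma(d)\subset WMS_{\gamma'}(d)$ for all triples $d$. By Theorem 2 and rigidity, $\gamma'$ is a multiple of $\gamma$. The normalization at $x_0$ gives $\gamma'=\gamma$, which proves (i).

For the last statement, take a constant sequence $\gamma_k=\gamma'$, where $\gamma'$ is Pareto equivalent but not proportional to $\gamma$. □

Finally, we return to the model of [7], with feasible region $\mathbb R^n$. The number $\ell$ is fixed, and the $i$-th criterion is $\gamma_{i,d_i}(x-d_i)$. The gauge $\gamma_{i,z}$ may be asymmetric, and it may depend on the customer $i$ and on the position $z$ of the demand point.

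**Theorem 5.** Let $n\ge3$ and $\ell\ge3$. Let $\gamma_{i,z}$ and $\gamma'_{i,z}$ $(1\le i\le\ell,\ z\in\mathbb R^n)$ be regular gauges whose values are continuous in $(z,x)$. Assume that the two unconstrained models have the same Pareto set for every $d\in\mathbb R^{n\ell}$. Then for each $z$ there is an invertible matrix $A$, common to all customers, such that

$$\nabla\gamma'_{i,z}\simeq A^{\mathsf T}\nabla\gamma_{i,z},\qquad1\le i\le\ell .$$

If at least one of $\gamma_{1,z},\dots,\gamma_{\ell,z}$ is a rigid norm, then $\gamma'_{i,z}$ is a positive multiple of $\gamma_{i,z}$ for every $i$.

*Proof.* Fix $z$, and write $\gamma_i=\gamma_{i,z}$ and $\gamma_i'=\gamma'_{i,z}$. For $\varepsilon>0$, the point $z+\varepsilon x$ is Pareto optimal for the demand points $z+\varepsilon d_i$ exactly when $x$ is Pareto optimal for the criteria $\gamma_{i,z+\varepsilon d_i}(\cdot-d_i)$. Let $\varepsilon\to0$ in both models. By Lemma 9, the criteria $\gamma_i(\cdot-d_i)$ and $\gamma'_i(\cdot-d_i)$ have the same Pareto set for every $d$.

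Let $\Phi_i$ be the homeomorphism of the Euclidean unit sphere which sends the direction of $\nabla\gamma_i(x)$ to that of $\nabla\gamma'_i(x)$. By (1), for $J=\{1,\dots,\ell\}$ and any unit vectors $u_i$,

$$0\in\operatorname{co}\{u_i:i\in J\}\ \Longrightarrow\ 0\in\operatorname{co}\{\Phi_i(u_i):i\in J\}.$$

The implication holds for every non-empty subset $J$ as well. To see this, fix $i_0\in J$, and choose $u_k$ for $k\notin J$ so that $\Phi_k(u_k)=\Phi_{i_0}(u_{i_0})$.

Sets $J$ with two elements give $\Phi_j(-u)=-\Phi_i(u)$ for $i\ne j$. Since $\ell\ge3$, all $\Phi_i$ are equal to one odd homeomorphism $\Phi$. Sets $J$ with three elements, together with changes of sign, show that $\Phi$ preserves linear dependence of triples. The fundamental theorem of projective geometry gives $A$, as in Lemma 1.

Now let $\gamma_i$ be a rigid norm for some $i$. By (1), $\gamma_i'$ is Pareto equivalent to $\gamma_i$, so it is a multiple of $\gamma_i$. Hence $A$ is scalar. Formula (9), applied to each customer, completes the proof. □

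## 4 Conclusions

We studied how far the Pareto optimal solutions of unconstrained multicriteria location problems in dimension $n\ge3$ determine the distance measure. First, in Theorem 1, we constructed norms of $\ell_p$ type with a variable exponent. Next, in Theorems 2 and 3, we showed that direct sums formed with these norms account for all gauges which are Pareto equivalent, but not proportional, to a smooth strictly convex norm. For all other smooth strictly convex norms, Theorem 4 gives a converse of stability among uniformly equivalent gauges. Theorem 5 treats three or more customers with individual, continuously varying regular gauges. There, one rigid norm at a position is enough to identify all gauges at that position up to scale.

The explicit classification requires one of the two gauges to be a regular norm. We have not classified pairs in which neither gauge is a regular norm, such as two polyhedral gauges or two asymmetric gauges.
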